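# When can an agent stop? Tight termination and iteration bounds for distributed proximal minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margellos, Falsone, Garatti and Prandini proved that distributed proximal minimization converges when the agents have different convex constraint sets. They suggested that an agent stop once its own iterate has stalled for a window equal to the intercommunication bound $T$ times the network diameter. We determine what such a test can certify, for $L$-Lipschitz objectives and constraint sets lying between concentric balls of radii $\rho$ and $D\ge 8\rho$.

For every fixed weight matrix and constant step $c$, we bound the worst-case error at termination from above and below. The bounds agree up to absolute constants and a shift of the window by one commute time. If the step and the tolerance are small enough, the shortest window that certifies accuracy $\varepsilon$ is asymptotic to $\ln(D^2/(c\varepsilon))/\ln(1/\lambda_i)$. Here $\lambda_i$ is the spectral radius of the weight matrix with agent $i$ deleted.

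Time-varying weights change the answer. Over networks with $m\ge7$ agents and weight bound $\eta\le1/6$, for small $\varepsilon$ and a constant step and tolerance matched to it, the shortest window has order $(m^2T/\eta)LD/\varepsilon$. A test that must also be passed on every run needs a window of order at least $(m^2T/\eta)(D/\rho)^2(LD/\varepsilon)^2$. We prove that this is also the exact order of the algorithm's worst-case iteration count under the best choice of steps.

## I. Introduction

Agents that solve an optimization problem over a network must eventually stop iterating and use their decisions. None of them sees the whole problem, so none can evaluate its own error. The cheapest remedy is to watch one's own iterate and stop when it no longer moves. This requires no additional messages and discloses nothing about local objectives or constraints.

Such a rule accompanies the distributed proximal minimization algorithm of Margellos, Falsone, Garatti and Prandini [1, Section II-B]. An agent waits until its increments have been small for $T$ times the diameter of the graph, which is enough time for a message to cross the network. The rule is offered as implementation advice, without an error bound. The convergence theorem of [1] is asymptotic, and the convergence rate is left open there.

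### A. Contributions of this work

We show that the relevant time scale is the time a random walk takes to find the agent. Throughout, the objectives are convex and $L$-Lipschitz, the convex constraint sets lie between concentric balls of radii $\rho$ and $D$, and the weights are doubly stochastic. We write $\kappa=D/\rho$. The lower bounds that involve $\kappa$ assume $\kappa\ge8$.

1. **Fixed weights.** With a constant step, the worst-case error at termination is a sum of three terms, caused by the tolerance, the window and the step. Each is unavoidable on every network (Theorem 1). The shortest adequate window is logarithmic in the accuracy, and we find its leading constant (Corollary 1). The upper bound also covers slowly varying steps. No window chosen from the network alone is adequate, even with zero tolerance (Proposition 1).

2. **Time-varying weights.** The window must grow like $1/\varepsilon$, even if the graph never changes. This order suffices when the step and the tolerance are matched to $\varepsilon$ (Theorem 2). With that step, a valid test that is passed on every run must wait, up to a constant factor, as long as a rule that only counts iterations (Corollary 2).

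3. **Iteration count.** On every fixed network, the worst-case number of iterations has order $H\kappa^2(LD/\varepsilon)^2$ for $\varepsilon\le LD/15$, where $H$ is the largest commute time. The upper bound is attained by running averages. The lower bound holds for every choice of steps and every convex combination of iterates (Theorem 3).

All lower bounds concern the algorithm of [1]. They do not apply to methods that keep dual variables or exchange other information.

### B. Related work

Stopping rules for linear averaging are given in [2]–[4]. They propagate auxiliary quantities, such as maxima, minima or counters, and for those the diameter is the natural time scale. For linear time-invariant averaging, an agent can even compute the limit from finitely many of its own values [5]. The test of [1] propagates nothing, and the iteration is nonlinear. In particular, a local constraint can hold an agent exactly still while the rest of the network moves.

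For different constraint sets, [6] proves geometric convergence of projected consensus with uniform weights. Rates of order $1/\sqrt k$, up to logarithms, are known for related subgradient and proximal methods [7]–[9]. The closest is [9], which obtains $O(\ln k/\sqrt k)$ for a subgradient-averaging algorithm in the setting of [1]. To our knowledge, none of these has a matching lower bound in terms of the network and the interior radius.

With a common constraint set, the spectral gap governs the bounds of [10] and the oracle complexity in [11]. Section IV shows that it does not determine the complexity here. Recurrence and hitting times have appeared in the analysis of methods that pass a single iterate along a random walk [12], [13].

Several of our tools are borrowed. The basic iterate inequality is that of [1], and the repair of infeasibility using an interior point is from [6]. The fact that an interior point controls the total length of projection steps is classical for Fejér monotone sequences [14, Chapter 5]. Proposition 2 combines a lemma of [15] with the Nash inequality method [16]. The example for Theorem 3 builds on the familiar slowness of alternating projections at a small angle.

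### C. Structure of the paper

Section II defines the test and states the results for fixed weights. Section III treats time-varying weights and the iteration count. Section IV evaluates the bounds on three networks. Section V contains the main proofs, and Section VI concludes. Auxiliary results are proved in the Appendix.

### Notation

The closed Euclidean ball is $\mathbb B(x,r)$, and $x^{[\ell]}$ is coordinate $\ell$ of $x$. We write $\operatorname{avg}_j$ for $\frac1m\sum_{j=1}^m$, and $[u]_\pm=\max\{\pm u,0\}$. In $\mathbb R^m$, $\mathbf 1$ is the all-ones vector and $\mathbf 1_i$ is the $i$th unit vector. Vector inequalities are componentwise. An $m\times m$ matrix acts blockwise on an array of $m$ vectors.

## II. Termination with fixed weights

### A. Problem set-up

Consider $m\ge2$ agents and the problem

$$
\min_{x\in X} f(x),\qquad f=\operatorname{avg}_j f_j,\qquad X=\bigcap_{j=1}^m X_j\subset\mathbb R^n ,
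$$

with optimal value $f^*$. Starting from arbitrary points $x_j(0)\in X_j$, the algorithm of [1] uses steps $c(k)>0$ and computes

$$
z(k)=A(k)x(k),\qquad
x_j(k+1)=\arg\min_{x\in X_j}\Big\{f_j(x)+\frac{\|x-z_j(k)\|^2}{2c(k)}\Big\}. \tag{1}
$$

The following assumptions are in force throughout.

**Assumption 1** [Problem data]. Each $f_j:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz. Each $X_j$ is closed and convex. For some $\bar x$, we have $\mathbb B(\bar x,\rho)\subseteq X_j\subseteq\mathbb B(\bar x,D)$ for all $j$.

**Assumption 2** [Network]. Each $A(k)$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\eta>0$. The union of the graphs of any $T$ consecutive matrices is strongly connected.

These are quantitative forms of the assumptions of [1] on the problem and the network. All our examples also satisfy those original assumptions. We measure accuracy by

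$$
\operatorname{err}(x)=\min_{y\in X}\{f(y)-f^*+L\|x-y\|\}.
$$

This function is $L$-Lipschitz, equals $f-f^*$ on $X$, and is at most $2LD$ on $\mathbb B(\bar x,D)$. It is at least $\max\{|f(x)-f^*|,\,L\operatorname{dist}(x,X)\}$ and at most three times that quantity.

### B. The stalling test

Agent $i$ *passes the $(W,\tau)$-test at time $t+W$* if

$$
\|x_i(k+1)-x_i(k)\|\le\tau\qquad\text{for } t\le k<t+W .
$$

All agents are assumed to be updating during the window, as is the case until the first agent stops. The rule of [1] takes $W$ equal to $T$ times the diameter.

For given steps and a given family of networks, the test *certifies $\varepsilon$* if passing it implies $\operatorname{err}(x_i(t+W))\le\varepsilon$ for every problem and every initial condition.

Our upper bounds allow the steps to vary within the window, provided that

$$
c\le c(k)\le(1+\zeta)c,\qquad 0\le\zeta\le1 . \tag{2}
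$$

The harmonic steps suggested in [1] satisfy (2) with $\zeta=W/(t+1)$ once $t+1\ge W$. Our lower bounds use windows that start at $t=0$.

### C. Statement of the main result

Let $A(k)=A$ for all $k$, and consider the Markov chain with transition matrix $A$. Let $S_i\ge0$ be the time of its first visit to $i$, and $S_i^+\ge1$ the first positive such time. Subscripts on $\mathbb P$ and $\mathbb E$ give the initial state. Define

$$
h_i(j)=\mathbb E_j S_i,\qquad
H=\max_{a,b}\{h_a(b)+h_b(a)\},\qquad
p_i(k)=\frac1m\,\mathbb P_i\{S_i^+>k\}.
$$

Thus $H$ is the largest commute time. The sequence $p_i(k)$ is nonincreasing. It is positive because $A$ is irreducible with positive diagonal.

**Theorem 1.** *Fix the weight matrix $A$ and an agent $i$.*

*1) Suppose that agent $i$ passes the $(W,\tau)$-test at time $t+W$, that $W\ge\lceil H\rceil$, and that (2) holds in the window. Then*

$$
\operatorname{err}(x_i(t+W))\le \frac{2D\tau}{c}+\frac{4D^2}{c}\,p_i(W-\lceil H\rceil)+43\kappa^2HL^2c+4\zeta LD. \tag{3}
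$$

*2) Let $\kappa\ge8$, $c(k)=c$ and $W\tau\le D$. There are a problem with $n\le2$ and an initial condition for which agent $i$ passes the test at time $W$ and*

$$
\operatorname{err}(x_i(W))\ge\frac1{300}\min\Big\{LD,\ \frac{D\tau}{c}+\frac{D^2}{c}\,p_i(W)+\kappa^2HL^2c\Big\}. \tag{4}
$$

The example behind the window term also works for diminishing steps.

**Proposition 1.** *Fix $A$, $i$, $W$, $\kappa\ge2$, and any steps with $c(k)\le c$. There are a scalar problem and an initial condition such that $x_i(0)=\dots=x_i(W)$. This point is at distance $3D/2$ from the unique minimizer, and*

$$
\operatorname{err}(x_i(W))=\tfrac32\min\{LD,\ D^2p_i(W)/(2c)\}.
$$

Let $t_i(q)=\min\{k:p_i(k)\le q\}$. Let $\lambda_i\in(0,1)$ be the spectral radius of $A$ with row and column $i$ deleted.

**Corollary 1.** *Fix $A$. Let $\varepsilon<LD$, let the step be a constant $c\le\varepsilon/(129\kappa^2HL^2)$, and let $\tau\le c\varepsilon/(6D)$. The shortest window $W_i^*$ that certifies $\varepsilon$ satisfies*

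$$
t_i\Big(\frac{2c\varepsilon}{D^2}\Big)\le W_i^*\le t_i\Big(\frac{c\varepsilon}{12D^2}\Big)+\lceil H\rceil .
$$

*In particular, as $\varepsilon\to0$ with $A,L,D,\rho$ fixed,*

$$
W_i^*=(1+o(1))\,\frac{\ln\big(D^2/(c\varepsilon)\big)}{\ln(1/\lambda_i)} .
$$

Under the hypotheses of (4), and for $\varepsilon<LD/300$, the conditions on $c$ and $\tau$ are necessary up to constants. The tolerance must therefore scale with the step.

**Remark 1.** With fixed weights, a constant step and $\tau>0$, the test is eventually passed. Indeed, (1) is then a composition of averaged nonexpansive maps that preserves the compact convex set $\prod_jX_j$. Its iterates therefore converge [14, Chapters 4 and 5].

## III. Dealing with time-varying weights

Let $\Phi(k,t)=A(k-1)\cdots A(t)$, with $\Phi(t,t)=I$. Let $\Gamma$ be any number such that

$$
\Big|\sum_{k=t}^{t'}\big(\Phi(k,t)_{ij}-\Phi(k,t)_{\ell j}\big)\Big|\le\frac{\Gamma}{m}
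\qquad\text{for all } i,j,\ell \text{ and } t\le t'. \tag{5}
$$

Taking $t'=t$ shows that $\Gamma\ge m\ge2$.

**Proposition 2.** *One can always take $\Gamma=64m^2T/\eta$. For fixed weights one can take $\Gamma=2H$.*

### A. What a passed test certifies

**Theorem 2.**

*1) Suppose that agent $i$ passes the $(W,\tau)$-test at time $t+W$, that $W$ is a multiple of $4$, and that (2) holds in the window. Then*

$$
\begin{aligned}
\operatorname{err}(x_i(t+W))\le{}&\frac{736\,\Gamma LD}{W}+\Big(\frac{16D}{c}+LW\Big)\tau\\
&+\frac{64D^2}{cW}\,2^{-W/(20\Gamma)}+39\kappa^2\Gamma L^2c+2\zeta LD .
\end{aligned}\tag{6}
$$

*2) Take any fixed weight matrix $A$, any agent $i$, any $W\ge2H$ and any constant step $c\le D/(2HL)$. There are weights $A(k)=I+\alpha(k)(A-I)$ with $\alpha(k)\in[1/2,1]$, a scalar problem and an initial condition such that*

$$
x_i(0)=\dots=x_i(W),\qquad \operatorname{err}(x_i(W))\ge\frac{LD}{4W}.
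$$

Thus the geometric decay in $W$ in (3) is lost once the weights may drift by a factor of two.

### B. Stopping by counting iterations

**Theorem 3.**

*1) With a constant step $c$, the running average $\hat x_i=\frac1K\sum_{k=1}^Kx_i(k)$ of every agent satisfies*

$$
\operatorname{err}(\hat x_i)\le\frac{2D^2}{cK}+21\kappa^2\Gamma L^2c . \tag{7}
$$

*For $c=D/(3\kappa L\sqrt{\Gamma K})$, the right side equals $13\kappa LD\sqrt{\Gamma/K}$.*

*2) Fix a weight matrix $A$, $\kappa\ge8$ and $\varepsilon\le LD/15$. There is a problem in $\mathbb R^3$, with identical objectives and a common feasible initial point, that has the following property. Suppose that each $A(k)$ is $A$ or $I$, and that $A$ has been used at most*

$$
\frac{H\kappa^2L^2D^2}{6400\,\varepsilon^2}
$$

*times. Then every point in the convex hull of all iterates computed so far has error greater than $\varepsilon$. The steps may be arbitrary positive numbers, different for each agent and chosen with full knowledge of the problem.*

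### C. The worst case over all networks

**Corollary 2.** *Let $m\ge7$, $\eta\le1/6$, $\kappa\ge8$ and $LD/\varepsilon\ge\max\{250,\ln\kappa\}$. Consider all networks that satisfy Assumption 2 with these $m,\eta$ and a given $T$. Put*

$$
\Gamma=\frac{64m^2T}{\eta},\qquad c=\frac{\varepsilon}{200\kappa^2\Gamma L^2}.
$$

*The following statements hold with absolute implied constants.*

1. *With constant step $c$ and any $\tau\le c\varepsilon/(80D)$, the shortest window that certifies $\varepsilon$ is $\Theta(\Gamma LD/\varepsilon)$.*
2. *With constant step $c$, suppose that a $(W,\tau)$-test certifies $\varepsilon$ and is eventually passed on every run. Then $W\ge D^2/(c\varepsilon)=200\,\Gamma\kappa^2(LD/\varepsilon)^2$.*
3. *The number of iterations needed to guarantee error $\varepsilon$, with the best steps and the best convex combination of iterates, is $\Theta(\Gamma\kappa^2(LD/\varepsilon)^2)$.*

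By (7), the running average with this step is $\varepsilon$-accurate after $3D^2/(c\varepsilon)$ iterations. A test as in part 2 therefore saves at most a factor of three over counting.

## IV. Examples

Table I evaluates the network quantities in three cases. In the ring, each neighbor has weight $w\le1/3$. In the directed cycle, each agent averages equally its own value and that of its predecessor.

**Table I. Network quantities for fixed weights.**

| Network | Diameter | $H$ | $\lambda_i$ |
|---|---|---|---|
| Complete, weights $1/m$ | $1$ | $2m$ | $1-1/m$ |
| Ring | $\lfloor m/2\rfloor$ | $\lfloor m^2/4\rfloor/w$ | $1-4w\sin^2\frac{\pi}{2m}$ |
| Directed cycle | $m-1$ | $2m$ | $1/2$ |

The complete graph and the directed cycle need the same order of iterations, although their mixing times are $1$ and of order $m^2$.

The factor $1/\ln(1/\lambda_i)$ in Corollary 1 is about $m$ on the complete graph and about $m^2/(\pi^2w)$ on the ring. It is at least $m-2$ for every symmetric $A$, since the Rayleigh quotient of the all-ones vector gives $\lambda_i\ge(m-2)/(m-1)$.

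For a numerical illustration, take the complete graph with $m=100$, $L=D=1$ and $c(k)=10^{-3}/(k+1)$. The window of [1] is one iteration. Here $p_i(k)=0.99^k/100$ and $0.99^{160}>0.2$. By Proposition 1, an agent can remain exactly still for $160$ iterations with error $1.5$. The largest possible error is $2$.

## V. Analysis and proofs

### A. Preparatory results

Write $e_j(k+1)=x_j(k+1)-z_j(k)$ and $E_k(y)=\operatorname{avg}_j\|x_j(k)-y\|^2$. Let $J_{j,c}$ be the map $z_j(k)\mapsto x_j(k+1)$ in (1) with step $c$. Lemmas 1–3 are proved in the Appendix.

**Lemma 1.** *We have $\|J_{j,c}(z)-J_{j,c'}(z')\|\le\|z-z'\|+L|c-c'|$. Moreover, for $y\in X$,*

$$
\|x_j(k+1)-y\|^2\le\sum_\ell A(k)_{j\ell}\|x_\ell(k)-y\|^2-2c(k)\big(f_j(x_j(k+1))-f_j(y)\big), \tag{8}
$$

$$
2\rho\operatorname{avg}_j\|e_j(k+1)\|\le E_k(\bar x)-E_{k+1}(\bar x)+4c(k)LD. \tag{9}
$$

**Lemma 2.** *Let the weights be fixed, and put $q_j(k)=\mathbb P_j\{S_i>k\}$. Then*

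$$
(I-A)h_i=\mathbf 1-m\mathbf 1_i,\qquad Aq(k)=q(k+1)+m\,p_i(k+1)\mathbf 1_i, \tag{10}
$$

$$
p_i(k+1)\le\operatorname{avg}_jq_j(k)\le H\,p_i(k+1). \tag{11}
$$

*For every array $\xi$ of $m$ vectors,*

$$
\max_{a,b}\|\xi_a-\xi_b\|\le2H\operatorname{avg}_j\|((I-A)\xi)_j\|. \tag{12}
$$

For time-varying weights, put $B=\lceil4\Gamma\rceil$ and $b(r)=2^{-\lfloor r/B\rfloor}$. Note that $\sum_{r\ge0}b(r)\le10\Gamma$ and $b(r)\le2^{1-r/(5\Gamma)}$.

**Lemma 3.** *Let $\psi(t),\dots,\psi(t')\in\mathbb R^m$ satisfy $\psi(k+1)\le A(k)\psi(k)+\phi(k)$, where $\phi(k)\ge0$. Suppose that $\psi_i(k)\le0$ for all $k$, and that $\psi(t)\le M\mathbf 1$ with $M\ge0$. Then*

$$
\operatorname{avg}_j[\psi_j(t')]_+\le M\,b(t'-t)+\sum_{k=t}^{t'-1}b(t'-k)\operatorname{avg}_j\phi_j(k).
$$

The next lemma turns a small decrease of $E_k$ into an error bound. All three upper bounds rest on it.

**Lemma 4.** *Let (2) hold for $t\le k<t+s$. Suppose that $0\le\nu\le Lc$ and*

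$$
E_t(y)-E_{t+s}(y)\le4Ds\nu\qquad\text{for all }y\in X. \tag{13}
$$

*Then*

$$
\sum_{k=t+1}^{t+s}\operatorname{avg}_j\|e_j(k)\|\le6\kappa sLc. \tag{14}
$$

*Moreover, $\hat x_i=\frac1s\sum_{k=t+1}^{t+s}x_i(k)$ satisfies*

$$
\operatorname{err}(\hat x_i)\le\frac{2D\nu}{c}+2\zeta LD+18\kappa^2\Gamma L^2c+\frac{3\kappa\Gamma L\Delta}{s}, \tag{15}
$$

*where $\Delta=\operatorname{avg}_j\|x_j(t)-u\|$ for any $u\in\mathbb R^n$. For fixed weights and $\Gamma=2H$, one may instead take $\Delta=\operatorname{avg}_j\|x_j(t+s)-x_j(t)\|$.*

*Proof.* Summing (9) and using $c(k)\le2c$ bounds the left side of (14) by $2\kappa s(\nu+2Lc)$. This gives (14).

Let $\omega=\max_\ell\|\hat x_i-\hat x_\ell\|$. We claim that

$$
\omega\le\Gamma(\Delta/s+6\kappa Lc). \tag{16}
$$

For $k>t$ we have

$$
x(k)=\Phi(k,t+1)z(t)+\sum_{r=t+1}^k\Phi(k,r)e(r).
$$

Hence $s(\hat x_i-\hat x_\ell)$ is a linear combination of the vectors $z_j(t)-u$ and $e_j(r)$. By (5), its coefficients have modulus at most $\Gamma/m$. Since $\operatorname{avg}_j\|z_j(t)-u\|\le\Delta$, (14) gives (16). For the second choice of $\Delta$, apply (12) and (14) to

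$$
s(I-A)\hat x=\sum_{k=t+1}^{t+s}e(k)+A\big(x(t)-x(t+s)\big).
$$

Next put $F_k=\operatorname{avg}_jf_j(x_j(k+1))-f^*$, so that $|F_k|\le2LD$. Summing (8) at a minimizer gives $\sum_kc(k)F_k\le2Ds\nu$. By convexity and (2),

$$
\operatorname{avg}_jf_j(\hat x_j)-f^*\le\frac1s\sum_kF_k\le\frac{2D\nu}{c}+2\zeta LD .
$$

Finally let $y=(\rho\hat x_i+\omega\bar x)/(\rho+\omega)$. If $\omega>0$, then for each $\ell$ the point $y$ is a convex combination of $\hat x_\ell$ and $\bar x+\rho(\hat x_i-\hat x_\ell)/\omega$. Both lie in $X_\ell$, so $y\in X$. This conclusion is immediate if $\omega=0$. Since $\|y-\hat x_i\|\le\kappa\omega$,

$$
\operatorname{err}(\hat x_i)\le\operatorname{avg}_jf_j(\hat x_j)-f^*+(1+2\kappa)L\omega .
$$

Together with (16), this proves (15). ∎

### B. Upper bounds

In each proof below, the claimed bound is at least $2D\nu/c$. Since $\operatorname{err}\le2LD$, we may always assume $\nu\le Lc$.

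**Proof of Theorem 3, part 1.** Apply Lemma 4 with $t=0$, $s=K$, $\nu=D/K$ and $u=\bar x$. Then $\Delta/s\le\nu\le Lc$, and (15) gives (7). ∎

**Proof of Theorem 1, part 1.** Take $t=0$ without loss of generality. Put

$$
s=\lceil H\rceil,\qquad \nu=\tau+2Dp_i(W-s)+\zeta Lc .
$$

We compare the run with its own shift by $s$ iterations. Let $d_j(r)=\|x_j(r+s)-x_j(r)\|$ for $0\le r\le W-s$. Then $d_j(0)\le2D$, the test gives $d_i(r)\le s\tau$, and Lemma 1 gives

$$
d(r+1)\le Ad(r)+\zeta Lc\,\mathbf 1 .
$$

Using (10) for $j\ne i$, induction on $r$ yields

$$
d_j(r)\le s\tau+2Dq_j(r)+\zeta Lc\,h_i(j).
$$

By (11), the monotonicity of $p_i$ and $H\le s$, we obtain $\Delta:=\operatorname{avg}_jd_j(W-s)\le s\nu$. Also $E_{W-s}(y)-E_W(y)\le4D\Delta$ for $y\in X$. Lemma 4 on the last $s$ iterations, with $\Gamma=2H$, gives

$$
\operatorname{err}(\hat x_i)\le2D\nu/c+2\zeta LD+42\kappa^2HL^2c .
$$

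Since $\|x_i(W)-\hat x_i\|\le(s-1)\tau\le HLc$, (3) follows. ∎

**Proof of Theorem 2, part 1.** With varying weights, the shifted run obeys a different recursion, so we estimate $E_k$ directly. Take $t=0$ and put

$$
s=\frac W4,\qquad \nu=8\tau+\frac{4Db(s)+92\Gamma Lc}{s}.
$$

The assumption $\nu\le Lc$ implies $s\ge92\Gamma$. Fix $y\in X$ and define

$$
\psi_j(k)=\|x_j(k)-y\|^2-\max_{0\le r\le W}\|x_i(r)-y\|^2 .
$$

The test gives $-4DW\tau\le\psi_i(k)\le0$ for $0\le k\le W$. By (8),

$$
\psi(k+1)\le A(k)\psi(k)+8cLD\,\mathbf 1. \tag{17}
$$

Lemma 3 therefore shows that, for $s\le k\le W$,

$$
\operatorname{avg}_j[\psi_j(k)]_+\le P:=4D^2b(s)+80\Gamma cLD .
$$

The negative parts are controlled by the later behavior of agent $i$. Let $s\le k\le3s$ and $N=\lceil2\Gamma\rceil$, so that $N\le3\Gamma\le s$. Put

$$
\pi_j=\frac1N\sum_{r=k}^{k+N-1}\Phi(r,k)_{ij}.
$$

Averaging (5) over $\ell$ gives $\frac1{2m}\le\pi_j\le\frac3{2m}$. Iterate (17) from time $k$ and average the resulting bounds on $\psi_i(r)$ over these $N$ times. This gives

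$$
-4DW\tau\le\sum_j\pi_j\psi_j(k)+24\Gamma cLD
\le\tfrac32P-\tfrac12\operatorname{avg}_j[\psi_j(k)]_-+24\Gamma cLD .
$$

Consequently, for $k,k'\in[s,3s]$,

$$
E_k(y)-E_{k'}(y)\le4P+48\Gamma cLD+8DW\tau=4Ds\nu .
$$

Thus (13) holds on both $[s,2s]$ and $[2s,3s]$.

Put $u=x_i(2s)$. Apply Lemma 3 on $[s,2s]$ to the quantities $\|x_j(k)-u\|-s\tau$, with $\phi_j(k)=\|e_j(k+1)\|$ and $M=2D$. Using (14), we get

$$
\Delta:=\operatorname{avg}_j\|x_j(2s)-u\|\le s\tau+2Db(s)+6\kappa sLc\le7\kappa sLc .
$$

Now (15) on $[2s,3s]$ gives

$$
\operatorname{err}(\hat x_i)\le2D\nu/c+2\zeta LD+39\kappa^2\Gamma L^2c.
$$

Since $\|x_i(W)-\hat x_i\|\le W\tau$, substituting the value of $\nu$ proves (6). ∎

### C. Lower bounds

We use two constructions repeatedly.

*The drift example.* Let $X_j=[-D,D]$, $f_j(x)=gx$ and $x_j(0)=D$, where $0\le g\le L$ and $Wcg\le D$. On any network, a constant step $c$ gives $x_j(k)=D-kcg$ for $k\le W$. The increments have size $cg$, and the error at time $W$ is at least $gD$.

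*The wedge.* Let $\kappa\ge8$ and $\sigma=4/\kappa\le1/2$. Choose agents $a\ne b$ with $h_a(b)+h_b(a)=H$. In $\mathbb R^2$ put

$$
u_a=(\sigma,1),\qquad u_b=(\sigma,-1),\qquad \bar x=(-D/2,0).
$$

In $\mathbb R^3$, append a zero coordinate to each. Every agent has the constraint $x\in\mathbb B(\bar x,D)$. In addition, agent $a$ imposes $u_a^\top x\le0$ and agent $b$ imposes $u_b^\top x\le0$.

Both hyperplanes are at distance $2\rho/\sqrt{1+\sigma^2}\ge\rho$ from $\bar x$, so the sets satisfy Assumption 1. Every point of $X$ has $x^{[1]}\le0$, and $\mathbb B(0,D/2)\subset\mathbb B(\bar x,D)$.

**Proof of Proposition 1.** Let $X_i=[-D,D/2]$, and $X_j=[-D,D]$ for $j\ne i$. Start each agent at the right endpoint of its interval. Give all agents the objective $gx$, where

$$
g=\min\{L,\ Dp_i(W)/(2c)\}>0.
$$

Put $y_j(k)=x_j(k)-D/2$. We show by induction that, for $k\le W$,

$$
y_i(k)=0,\qquad y(k)\ge\tfrac D2q(k)-cg\,h_i .
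$$

This holds for $k=0$. If it holds for some $k<W$, then (10) gives

$$
Ay(k)-c(k)g\mathbf 1\ge\tfrac D2q(k+1)-cg\,h_i+m\big(\tfrac D2p_i(k+1)-cg\big)\mathbf 1_i .
$$

The vector $y(k+1)$ is obtained by projecting the left side onto the shifted intervals. Component $i$ of the right side is nonnegative, so $y_i(k+1)=0$. For $j\ne i$, the left side is at most $D/2$, so projection cannot decrease it. This completes the induction.

The unique minimizer is $-D$, and the error at $D/2$ is $3gD/2$. ∎

**Proof of Theorem 1, part 2.** The drift example with $g=\min\{L,\tau/c\}$ passes the test with error at least $\min\{LD,D\tau/c\}$. Proposition 1 accounts for the window term.

For the step term, take the wedge in $\mathbb R^2$ with $f_j(x)=-gx^{[1]}$, where $g=\min\{L,\sigma^2D/(2cH)\}$. Put $\mu=cg/(2\sigma)$ and

$$
x_j=\frac{\mu(1-\sigma^2)}2\Big(\frac H\sigma,\ h_b(a)-h_a(b)\Big)+\mu h_a(j)u_a+\mu h_b(j)u_b .
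$$

Since $u_a^\top u_b=\sigma^2-1$, we have $u_a^\top x_a=u_b^\top x_b=0$. Furthermore,

$$
\frac{3\mu H}{8\sigma}\le x_j^{[1]}\le\frac{\mu H}{\sigma},\qquad |x_j^{[2]}|\le\frac32\mu H .
$$

Hence $\|x_j\|\le2\mu H/\sigma\le D/2$, and $x_j\in X_j$. By (10),

$$
(Ax)_j-x_j=c\nabla f_j+
\begin{cases}
\mu m\,u_j,& j\in\{a,b\},\\
0,&\text{otherwise.}
\end{cases}
$$

These are the optimality conditions of (1), so $(x_j)$ is a fixed point and every test is passed. Its error satisfies

$$
\operatorname{err}(x_i)\ge Lx_i^{[1]}\ge\min\Big\{\frac{3}{256}\kappa^2HL^2c,\ \frac3{32}LD\Big\}.
$$

The largest of the three terms in (4) is at least a third of their sum. The corresponding example proves (4). ∎

In the next example, the weights change at just the rate that hides a drift from agent $i$.

**Lemma 5.** *Fix $A$, $i$, integers $T\ge1$ and $N\ge2H$, and a constant step $c\le D/(2HTL)$. Let $\xi\in\mathbb R^m$ satisfy $\xi_i=0$ and $\|(I-A)\xi\|_\infty\le1$. If $T>1$, assume also that $(A\xi)_i=0$. Define*

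$$
A(rT)=I+\frac{N}{2N-\min\{r,N\}}(A-I),\qquad r=0,1,\dots,
$$

*and let $A(k)=I$ at all other times. There are a scalar problem and an initial condition for which $x_i(0)=\dots=x_i(NT)$, with error $|\operatorname{avg}_j\xi_j|\,LD/(2N)$.*

*Proof.* By (12), $\|\xi\|_\infty\le2H$. Take $X_j=[-D,D]$ and $f_j(x)=g_jx$, where

$$
g=\tfrac L2\big((A-I)\xi+\xi/N\big).
$$

Then $\|g\|_\infty\le L$. For $0\le r\le N$, put $v(r)=\frac{TcL}2(2-r/N)\xi$, which lies in $[-D,D]^m$. Direct substitution gives

$$
A(rT)v(r)-Tcg=v(r+1),\qquad 0\le r<N .
$$

Start from $x(0)=v(0)$. In period $r$, the unconstrained iterates lie on the segment from $A(rT)v(r)$ to $v(r+1)$. This segment lies in $[-D,D]^m$, so the constraints have no effect and $x(rT)=v(r)$.

In particular $x_i(rT)=0$. If $T>1$, then $g_i=0$, so $x_i$ also vanishes at the intermediate times. Finally, $\operatorname{err}(0)=D|\operatorname{avg}_jg_j|$, which is the stated value. ∎

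**Proof of Theorem 2, part 2.** Apply Lemma 5 with $T=1$, $N=W$ and $\xi=\mathbf 1-\mathbf 1_i$. ∎

**Proof of Theorem 3, part 2.** Take the wedge in $\mathbb R^3$. Put

$$
\theta=\frac{5\varepsilon}{LD}\le\frac13,\qquad u_f=(-1,0,\theta),\qquad f_j(x)=\frac{L}{\|u_f\|}[u_f^\top x]_+ .
$$

All agents start at $x^0=(0,0,D/2)$. The origin is optimal and $f^*=0$. Every $y\in X$ has $f(y)\ge L\theta y^{[3]}/\|u_f\|$. It follows that

$$
\operatorname{err}(x)\ge L\theta x^{[3]}/\|u_f\|\qquad\text{for all }x. \tag{18}
$$

Run the algorithm without the ball constraint. Every local map is nonexpansive and fixes the origin, so all iterates stay in $\mathbb B(0,D/2)$. They are therefore also the iterates of the problem with the ball.

The optimality conditions of (1) allow us to write

$$
x_j(k)=x^0-\alpha_j(k)u_a-\beta_j(k)u_b-\gamma_j(k)u_f .
$$

Here $\alpha,\beta,\gamma$ start at zero. At each iteration they are multiplied by $A(k)$ and then receive nonnegative increments, subject to the following rules:

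- $\alpha_j$ receives a positive increment only if $j=a$ and $u_a^\top x_a(k+1)=0$;
- $\beta_j$ receives one only if $j=b$ and $u_b^\top x_b(k+1)=0$;
- $\gamma_j$ receives one only if $u_f^\top x_j(k+1)\ge0$.

The rest of the proof uses only these rules, which do not involve the steps.

First, $u_f^\top x_j(k)\ge0$ for all $j$ and $k$. This holds initially and is preserved by averaging. If $\gamma_j$ receives a positive increment, it holds by the third rule. Otherwise it is preserved because $u_f^\top u_a=u_f^\top u_b=-\sigma<0$. Expanding the inequality gives

$$
\gamma_j\le\theta D/2+\sigma(\alpha_j+\beta_j). \tag{19}
$$

Put $\delta=\sigma\theta D/2$. Whenever $\alpha_a$ receives a positive increment, (19) shows that the new values satisfy

$$
0=u_a^\top x_a=-(1+\sigma^2)\alpha_a+(1-\sigma^2)\beta_a+\sigma\gamma_a\le\beta_a-\alpha_a+\delta. \tag{20}
$$

Symmetrically, $\beta_b\le\alpha_b+\delta$ whenever $\beta_b$ receives a positive increment.

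We claim that after $r$ uses of $A$,

$$
\begin{aligned}
\alpha_j&\le\frac{2\delta}H\Big(r+H+\frac{h_a(b)}2-h_a(j)\Big),\\
\beta_j&\le\frac{2\delta}H\Big(r+H+\frac{h_b(a)}2-h_b(j)\Big).
\end{aligned}\tag{21}
$$

Both bounds hold initially. By (10), $Ah_a\ge h_a-\mathbf 1$ and $Ah_b\ge h_b-\mathbf 1$. Thus multiplication by $A$ preserves (21) with $r$ increased by one, while multiplication by $I$ changes nothing.

If $\alpha_a$ then receives a positive increment, $\beta_a$ receives none. By (20),

$$
\alpha_a\le\frac{2\delta}H\Big(r+H-\frac{h_b(a)}2\Big)+\delta
=\frac{2\delta}H\Big(r+H+\frac{h_a(b)}2\Big),
$$

as required. The argument at $b$ is symmetric, so (21) holds.

It follows that $\alpha_j+\beta_j\le\delta(5+4r/H)$. By (19),

$$
x_j^{[3]}=\frac D2-\theta\gamma_j\ge\frac D2\Big(1-\theta^2(1+5\sigma^2)-\frac{4\sigma^2\theta^2r}H\Big).
$$

For the stated range of $r$, each subtracted term is at most $1/4$. All iterates, and hence their convex combinations, have $x^{[3]}\ge D/4$. By (18), their error is at least $5\varepsilon/(4\sqrt{10/9})>\varepsilon$. ∎

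### D. Proofs of the corollaries

**Proof of Corollary 1.** For $W=t_i(c\varepsilon/(12D^2))+\lceil H\rceil$, each of the first three terms of (3) is at most $\varepsilon/3$, and $\zeta=0$. For $W<t_i(2c\varepsilon/D^2)$, Proposition 1 gives an error greater than $\varepsilon$.

Let $Q$ be $A$ with row and column $i$ deleted. Then $\sum_jq_j(k)$ is the sum of the entries of $Q^k$. By (11) and Gelfand's formula, $p_i(k)^{1/k}\to\lambda_i$. Hence $t_i(q)\sim\ln(1/q)/\ln(1/\lambda_i)$ as $q\to0$. ∎

**Proof of Corollary 2.** For the lower bounds, let $A$ be the ring with neighbor weights $2\eta$. Its commute time satisfies $m^2/(9\eta)\le H\le m^2/(8\eta)$. The vector $v_j=\cos(2\pi(j-i)/m)$ satisfies $(I-A)v=\Lambda v$, where

$$
\Lambda=8\eta\sin^2(\pi/m),\qquad 32\eta/m^2\le\Lambda\le\min\{1,\ 8\pi^2\eta/m^2\}.
$$

*Part 1.* Take $W=4\lceil1000\,\Gamma LD/\varepsilon\rceil$ in (6). The first term, the two tolerance terms and the step term are each at most $\varepsilon/5$. The exponential term is at most $3.2\,\kappa^2LD\,2^{-200LD/\varepsilon}$, which is below $\varepsilon/5$ by the assumption on $LD/\varepsilon$. So this window certifies $\varepsilon$.

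For the converse, put

$$
\xi=\frac23\Big(\frac{\mathbf 1-v}{\Lambda}-\frac{\mathbf 1-\mathbf 1_i}{4\eta}\Big).
$$

This vector vanishes at $i$ and at both its neighbors. Moreover,

$$
(I-A)\xi=\tfrac23\big(-v+\mathbf 1_i-\tfrac12\mathbf 1_{i-1}-\tfrac12\mathbf 1_{i+1}\big),
$$

whose entries have modulus at most $1$. Since $m\ge7$,

$$
\operatorname{avg}_j\xi_j\ge\frac1{6\eta}\Big(\frac{m^2}{2\pi^2}-1\Big)\ge\frac{m^2}{240\eta}.
$$

Let $N=\lfloor m^2LD/(500\eta\varepsilon)\rfloor$. Then $N\ge2H$ and $c\le D/(2HTL)$. Lemma 5 gives a network satisfying Assumption 2 on which agent $i$ is still for $NT$ iterations, with error greater than $\varepsilon$. Every certifying window therefore exceeds $NT=\Omega(\Gamma LD/\varepsilon)$.

*Part 2.* Use the matrices $(I+A)/2$ and $A$ alternately, starting with the former. Let $X_j=[-D,D]$ and $f_j(x)=-Lv_jx$. Put

$$
d=\frac{cL}{3-\Lambda},\qquad \mu=\frac{2(cL-d)}{\Lambda}.
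$$

Then $0\le\mu\le\mu+d\le2cL/\Lambda\le D$. Substitution shows that the run started at $\mu v$ alternates between $\mu v$ and $(\mu+d)v$. Agent $i$ moves by $d\ge cL/3$ at every iteration. A test that is passed on every run must therefore have $\tau\ge cL/3$.

The drift example with $g=\min\{L/3,D/(Wc)\}$ then passes the test with error at least $\min\{LD/3,D^2/(Wc)\}$. Since the test certifies $\varepsilon<LD/3$, we get $W\ge D^2/(c\varepsilon)$.

*Part 3.* The upper bound is part 1 of Theorem 3. For the lower bound, use the ring once every $T$ iterations and the identity otherwise, and apply part 2 of that theorem. ∎

## VI. Conclusion

The diameter does not determine when an agent running distributed proximal minimization may stop. With fixed weights and a constant step, the rule of [1] can be repaired by scaling the tolerance with the step and choosing the window from the tail of the agent's return time. Over the full class of time-varying networks, in the regime of Corollary 2, a valid stalling test that always terminates gains only a constant factor over counting iterations. That count has order $(m^2T/\eta)(D/\rho)^2(LD/\varepsilon)^2$, and no choice of steps improves it.

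Two questions remain. Our time-varying bounds are tight over the class of networks, but we have not characterized each individual sequence of weights. It is also open whether a test based on net displacement over the window can be both valid and sure to terminate with a much shorter window.

## Appendix

**Proof of Lemma 1.** We have $x=J_{j,c}(z)$ exactly when $z-x=cg+w$, with $g\in\partial f_j(x)$ and $w$ in the normal cone of $X_j$ at $x$. Here $\|g\|\le L$.

If $x'=J_{j,c'}(z')$ with subgradient $g'$, then $x'=J_{j,c}(z'+(c-c')g')$. The first claim follows because $J_{j,c}$ is nonexpansive.

For $y\in X$, expanding the square and using the subgradient inequality gives

$$
\|x-y\|^2\le\|z-y\|^2-2c\big(f_j(x)-f_j(y)\big)-2w^\top(x-y).
$$

Since $w^\top(x-y)\ge0$, convexity of the squared norm yields (8).

For $y=\bar x$, the interior ball gives $w^\top(x-\bar x)\ge\rho\|w\|\ge\rho(\|x-z\|-cL)$. Also $f_j(\bar x)-f_j(x)\le LD$ and $\rho\le D$. Averaging over $j$ yields (9). ∎

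**Proof of Lemma 2.** Conditioning on the first step gives the second identity in (10), and all components of the first except component $i$. That component follows because the entries of $(I-A)h_i$ sum to zero.

Averaging the second identity and summing over time gives $\operatorname{avg}_jq_j(k)=\sum_{r>k}p_i(r)$. By the Markov property at time $k+1$, this sum is at most $p_i(k+1)\max_jh_i(j)$. This proves (11).

By (10),

$$
m\sum_{r<N}A^r\mathbf 1_j=N\mathbf 1-h_j+A^Nh_j .
$$

The entries of $h_j$ and $A^Nh_j$ lie in $[0,H]$, so (5) holds with $\Gamma=2H$. To obtain (12), apply this to

$$
\xi=A^N\xi+\sum_{r<N}A^r(I-A)\xi,
$$

and use $A^N\to\mathbf 1\mathbf 1^\top/m$. ∎

**Proof of Lemma 3.** Consider the walk that moves from $j$ at time $k$ to $\ell$ at time $k+1$ with probability $A(k)_{\ell j}$. By (5), from any state and time, its expected number of visits to $i$ during the first $N$ instants is within $\Gamma/m$ of $N/m$.

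Let $S$ be the number of steps until its first visit to $i$. The strong Markov property gives

$$
N-\Gamma\le\mathbb E[N-S]_++\Gamma .
$$

Thus $\mathbb E\min\{S,N\}\le2\Gamma$ for every $N$, and $\mathbb P\{S\ge B\}\le1/2$. The walk therefore avoids $i$ for $r$ consecutive instants with probability at most $b(r)$.

Let $\Pi$ set coordinate $i$ to zero. Then $[\psi(t)]_+\le M\Pi\mathbf 1$, and

$$
[\psi(k+1)]_+\le\Pi A(k)[\psi(k)]_++\Pi\phi(k).
$$

The column sums of $\Pi A(t'-1)\Pi\cdots A(r)\Pi$ are probabilities of avoiding $i$ at times $r,\dots,t'$. They are at most $b(t'-r+1)$. Iterating the last inequality and averaging over the agents proves the lemma. ∎

**Proof of Proposition 2.** The case of fixed weights was proved with Lemma 2.

For a probability vector $\pi$, let $V(\pi)=\sum_j(\pi_j-1/m)^2$. Order its entries as $\pi_{(1)}\ge\dots\ge\pi_{(m)}$, and put $R(\pi)=\sum_{j<m}(\pi_{(j)}-\pi_{(j+1)})^2$.

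We use the following result of [15] (Lemmas 1, 3 and 4 of the arXiv version). Multiplication by a doubly stochastic matrix does not increase $V$. Multiplication by $T$ consecutive matrices satisfying Assumption 2 decreases it by at least $\eta R(\pi)/2$.

By the Cauchy–Schwarz inequality, $R\ge(\pi_{(1)}-\pi_{(r)})^2/(r-1)$ for $2\le r\le m$. Taking $r=m$ gives $R\ge V/m^2$.

We also have $R\ge V^3/8$. For $V<2/m$ this follows from the previous bound. Otherwise, take $r=\lceil2/V\rceil$ and use $\pi_{(1)}\ge V$ and $\pi_{(r)}\le1/r\le V/2$.

Each block of $T$ matrices therefore increases $V^{-2}$ by at least $\eta/8$, and multiplies $V$ by at most $e^{-\eta/(2m^2)}$. Since $V\le1$ initially, after $2N$ blocks we have

$$
V\le\chi(N):=(1+\eta N/8)^{-1/2}e^{-\eta N/(2m^2)} .
$$

The same holds for the transposed matrices taken in reverse order.

If $k-t\ge4NT$, put $t'=t+2NT$. Then

$$
\Big|\Phi(k,t)_{ij}-\frac1m\Big|
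=\Big|\sum_\ell\Big(\Phi(k,t')_{i\ell}-\frac1m\Big)\Big(\Phi(t',t)_{\ell j}-\frac1m\Big)\Big|\le\chi(N).
$$

Comparison with an integral gives

$$
\sum_{k\ge t}\Big|\Phi(k,t)_{ij}-\frac1m\Big|\le4T\sum_{N\ge0}\chi(N)\le4T\Big(1+\frac{4\sqrt\pi\,m}{\eta}\Big)\le\frac{32mT}{\eta}.
$$

The triangle inequality yields (5) with $\Gamma=64m^2T/\eta$. ∎
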